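# 2-Bit Random Projections, Joint Estimators, and the Rest of the Database

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized random projections are widely used to estimate similarities from a small memory. The standard estimators, including the 2-bit maximum likelihood estimator (MLE), read only the codes of the two vectors being compared. The memory also holds the codes of many other vectors, obtained from the same projections. We ask how much these codes can help when **nothing else is known** about those vectors.

The answer separates 1 bit from 2 bits. With $k$ sign projections, the asymptotic variance for a correlation $\rho$ is at least $(1-\rho^2)^2/k$ for every database, and this bound is sharp. With 2 bits there is no positive floor. Any database that is sufficiently dense near the great circle through the two vectors gives an arbitrarily large gain, even over the unquantized pairwise MLE.

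Our main result finds the order of the largest possible gain. For fixed $\rho$, the smallest asymptotic variance over databases of $n$ vectors with 2-bit codes is $\Theta(1/(n^2k))$. Any larger fixed number of bits changes only the constant.

## 1. Introduction

In near neighbor search, retrieved candidates are often re-ranked using similarities estimated from coded random projections. Li, Mitzenmacher and Shrivastava [1] developed the MLE for a 2-bit code. It improves on counting collisions by using all 16 regions into which a pair of projected values can fall. At zero correlation, its Fisher information is at most about $1.92$ times that of the 1-bit code.

One projection of a database of $n$ vectors falls into one of $4^n$ regions. In this paper, we study the information lost by collapsing these regions to 16.

### 1.1 Data Correlations and Their Codes

Let $u_1,\dots,u_n\in\mathbb R^D$ be unit vectors, and write
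$$\rho_{ij}=\langle u_i,u_j\rangle=\cos\theta_{ij},\qquad \Sigma=(\rho_{ij}).$$
We wish to estimate $\rho=\rho_{12}=\cos\theta\in(-1,1)$. All off-diagonal entries of $\Sigma$ are unknown, and no rank or other structure is given to the estimator. Unless stated otherwise, $\Sigma$ is nonsingular.

A projection draws $r\sim N(0,I_D)$ and computes $x_i=\langle u_i,r\rangle$, so that $x\sim N(0,\Sigma)$. The 1-bit code keeps the sign of each $x_i$. The 2-bit code records its position relative to the thresholds $-w,0,w$. As in [1], the estimator sees only the codes from $k$ independent projections. Throughout, $c$ and $C$ denote positive constants that depend only on $w$.

### 1.2 Pairwise and Joint Estimation

The table compares the known pairwise variances with our results.

| The estimator sees | $k\times$ asymptotic variance |
|---|---|
| signs of the pair [2, 3] | $\theta(\pi-\theta)(1-\rho^2)$ |
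| the unquantized pair [4], a lower bound for any code of the pair | $(1-\rho^2)^2/(1+\rho^2)$ |
| signs of the whole database | at least $(1-\rho^2)^2$, sharp (Theorem 1) |
| 2-bit codes, data near a circle with gaps at most $\delta$ | $O(\delta)$ (Theorem 2) |
| 2-bit codes, best database of size $n$ | $\Theta(n^{-2})$ (Theorems 3 and 4) |

Signs cannot tell a vector from its positive multiples, so they cannot exploit the fact that the data are normalized. A nonzero threshold can, and each additional vector then supplies a constraint. The main work is to determine how accurately these constraints can be read through a fixed, coarse quantizer.

## 2. Joint Estimation from Coded Projections

### 2.1 Cell Probabilities and Their Derivatives

Each code word corresponds to a box $K\subset\mathbb R^n$, which we call a cell. Index its faces by $f$ and write
$$K=\{x:\ x_f\le\tau_f\text{ for all }f\},\qquad x_f=\epsilon_fx_{i(f)},\quad \epsilon_f=\pm1,\quad \tau_f\in\{0,\pm w\}.$$
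Put $\nu_f=\epsilon_fu_{i(f)}$ and $\rho_{fg}=\langle\nu_f,\nu_g\rangle$. Let $P_K$ be the probability of $K$, and define
$$S_f=\frac{\partial P_K}{\partial\tau_f},\qquad R_{fg}=\frac{\partial^2P_K}{\partial\tau_f\,\partial\tau_g}\quad(f\ne g).$$
These are the integrals of the density of $x$ over the face $f$ and over the ridge where $f$ and $g$ meet. For opposite faces, $R_{fg}=0$. We use the same notation for boxes with other thresholds.

Let $\phi$ be the standard normal density. Differentiating
$$S_f=\phi(\tau_f)\Pr\{x_g-\rho_{fg}x_f\le\tau_g-\rho_{fg}\tau_f\text{ for all }g\ne f\}$$
gives
$$\frac{\partial S_f}{\partial\tau_f}=-\tau_fS_f-\sum_{g\ne f}\rho_{fg}R_{fg}.\tag{1}$$

Plackett's identity [5] states that $\partial P_K/\partial\rho_{ij}=\sum\epsilon_f\epsilon_gR_{fg}$, summed over the at most four pairs with $i(f)=i$ and $i(g)=j$. Since $R_{fg}\le1/(2\pi\sin\theta_{ij})$,
$$|\partial P_K/\partial\theta_{ij}|\le2/\pi.\tag{2}$$

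A *statistic* $\psi$ is a function of the code word of one projection. Let $J_{i,\tau}\psi$ be its jump when $x_i$ crosses $\tau$ upward, with the other codes fixed. If $u_i$ moves with velocity $v\perp u_i$, the probability flux through the moving hyperplanes gives
$$\frac{d}{dt}E\psi=\sum_{\tau\in\{0,\pm w\}}\phi(\tau)\,E\big[\langle v,r\rangle J_{i,\tau}\psi\mid x_i=\tau\big].\tag{3}$$
This also holds for singular $\Sigma$, provided no two vectors are parallel. Under that condition the other $x_j$ have continuous laws given $x_i$. By dominated convergence, the right side of (3) is then continuous in the vectors.

### 2.2 Likelihood, Fisher Information, and Asymptotic Variance

If $k_K$ projections fall in the cell $K$, the log-likelihood is $\sum_Kk_K\log P_K(\Sigma)$. The Fisher information of one projection, in a direction $B=(B_{ij})_{i<j}$, is
$$I(B)=\sum_K(\partial_BP_K)^2/P_K.$$
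This quadratic form is positive definite, because the statistics
$$D_{ij}=\pi\,\mathbf 1\{\operatorname{sgn}x_i\ne\operatorname{sgn}x_j\}$$
have means $\theta_{ij}$. Their variances are $\theta_{ij}(\pi-\theta_{ij})$.

For the $b$-bit code, let $V_b(\Sigma)$ be the diagonal entry of the inverse information matrix that corresponds to $\rho$. By Cauchy–Schwarz,
$$V_b(\Sigma)=\max_{B\ne0}\frac{B_{12}^2}{I(B)}=\min\{\operatorname{Var}\psi:\ \nabla E\psi=\nabla\rho\text{ at }\Sigma\}.\tag{4}$$
In the minimum, $\psi$ may be chosen according to $\Sigma$, but is held fixed when differentiating.

By classical theory [6, Chapters 5 and 8], $V_b(\Sigma)/k$ is the smallest asymptotic variance of a regular estimator of $\rho$. One Fisher scoring step, started from the pairwise sign estimates, attains it without any knowledge of $\Sigma$.

By (4), adding vectors never increases $V_b$. We study
$$V^*_{b,n}(\rho)=\inf\{V_b(\Sigma):\ \Sigma\text{ is }n\times n,\ \rho_{12}=\rho\}.$$
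No gain can be promised for every database. If the other vectors are orthogonal to $u_1$ and $u_2$, varying only $\rho_{12}$ in (4) shows that the pairwise MLE is efficient.

### 2.3 The 1-Bit Joint Estimator

Both of our lower bounds use the same direction. Let
$$d_\pm=\frac{u_1\pm u_2}{|u_1\pm u_2|},\qquad M=d_+d_+^T-d_-d_-^T,\qquad q_i=u_i^TMu_i.$$
Then $\|M\|=1$, $q_1=q_2=\rho$ and $u_1^TMu_2=1$.

The family $r\sim N(0,I_D+tM)$ has Fisher information $\frac12\operatorname{tr}M^2=1$ at $t=0$. Under it, $x$ has covariance $\Gamma_{ij}(t)=\rho_{ij}+t\,u_i^TMu_j$. Let $\Sigma(t)$ be the correlation matrix of $\Gamma(t)$, and let $B^*=\Sigma'(0)$. Then
$$B^*_{12}=1-\rho(q_1+q_2)/2=1-\rho^2.\tag{5}$$

**Theorem 1.** *For every database, $V_1(\Sigma)\ge(1-\rho^2)^2$. Moreover, $V^*_{1,n}(\rho)\to(1-\rho^2)^2$ as $n\to\infty$.*

**Proof:** The signs have the same law under $\Gamma(t)$ and $\Sigma(t)$. They are a function of $r$, so $I(B^*)\le1$. The inequality follows from (4) and (5).

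For the limit, choose $v_1$ near $u_1$ and $v_2$ near $u_2$, with all four vectors linearly independent. Let the database consist of $u_1,u_2$ and the normalizations of $v_a+z_{aj}$, for $a=1,2$ and $1\le j\le m$. Here $m\ge2$, and the $z_{aj}$ are orthonormal and orthogonal to the first four vectors.

Take as parameters the eight free entries of the Gram matrix of $(u_1,u_2,v_1,v_2)$. They are local coordinates for the correlation matrices that are invariant under permutations within each group. Indeed, such matrices have eight free entries, the within-group correlation $|v_a|^2/(1+|v_a|^2)$ determines $|v_a|$, and the other six parameters follow by rescaling. The maximizer $I^{-1}\nabla\rho$ in (4) is itself invariant. Hence $V_1$ can be computed in this eight-parameter model.

Write $y_a=\langle v_a,r\rangle$. The score of the signs is the conditional expectation, given the signs, of the Gaussian score of $(x_1,x_2,y_1,y_2)$. By $L^2$ martingale convergence, the information matrix converges to that of the infinite sign sequence as $m\to\infty$. That sequence determines $y_1$ and $y_2$, by the law of large numbers. Thus $\lim_mV_1\le\operatorname{Var}\psi$ for any square-integrable function $\psi$ of $(\operatorname{sgn}x_1,\operatorname{sgn}x_2,y_1,y_2)$ with $\nabla E\psi=\nabla\rho$.

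Let $\rho'$ be the correlation of $y_1,y_2$, and let $\tilde y_a=y_a/|v_a|$. With these constants held fixed,
$$Z=\tilde y_1\tilde y_2-\rho'(\tilde y_1^2+\tilde y_2^2)/2$$
satisfies $\nabla EZ=\nabla\rho'$ and $\operatorname{Var}Z=(1-\rho'^2)^2$. Let $D'=\pi\mathbf 1\{\operatorname{sgn}y_1\ne\operatorname{sgn}y_2\}$. Then
$$\psi=\sqrt{1-\rho^2}\,\Big(\frac{Z}{\sqrt{1-\rho'^2}}+D'-D_{12}\Big)$$
has the required gradient. As $v_a\to u_a$, we have $D'-D_{12}\to0$ in $L^2$, and so $\operatorname{Var}\psi\to(1-\rho^2)^2$. $\square$

## 3. Other Ways of Using Extra Information

Before turning to 2 bits, we review the two closest lines of work.

### 3.1 Known Margins and Stored Inner Products

Li, Hastie and Church [4] showed that known norms reduce the variance of unquantized projections. Kang et al. [7] relate such MLEs to control variates. The pairwise likelihood analysis of [1] extends to more bits [8] and to an unquantized query [9]. All estimators based on the pair alone obey the second row of our table.

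Kang and Wong [10], and later Kang et al. [11], improve sign projections using extra vectors whose similarities to the data are *computed exactly and stored*. These are the closest precedents for our question. In our setting those similarities are unknown, so that $n$ vectors bring $\binom n2-1$ nuisance parameters with them.

### 3.2 Gaussian Copulas

For a Gaussian copula with unknown continuous margins and an unrestricted correlation matrix, the pairwise normal-scores estimator is efficient, with variance $(1-\rho^2)^2/k$ [12, 13]. In that model, additional variables do not help. The inequality in Theorem 1 is the unknown-scale argument of Klaassen and Wellner [12]. The construction showing sharpness makes the database act as a dither, a familiar device in one-bit covariance estimation [14].

Our 2-bit model is the polychoric model [15] with known thresholds. The next two sections show that in this model pairwise estimation can be inefficient by a factor of order $n^2$, and no more.

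## 4. The 2-Bit Joint Estimator

### 4.1 Data on a Circle

Call a database *planar* if $u_i=(\cos\omega_i,\sin\omega_i)$, where $\omega_1=0$, $\omega_2=\theta$, and the angles are distinct modulo $\pi$. Adding $\pi$ to an angle only relabels the corresponding code.

For $L\in\mathbb R^n$ with zero sum, let $\sigma(L)$ be the smallest standard deviation of a statistic satisfying $\nabla_\omega E\psi=L$. The function $\sigma$ is subadditive and absolutely homogeneous. Writing $e_i$ for the coordinate vectors, the statistic $D_{ij}$ gives
$$\sigma(e_i-e_j)^2\le\pi\operatorname{dist}(\omega_i-\omega_j,\pi\mathbb Z).\tag{6}$$

The definition of $\sigma$ presumes that planarity is known. The following lemma removes that assumption.

**Lemma 1.** *Let $\Sigma_0$ be the Gram matrix of a planar database. As nonsingular $\Sigma$ tends to $\Sigma_0$,*
$$\limsup V_2(\Sigma)\le(1-\rho^2)\,\sigma(e_2-e_1)^2.$$

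**Proof:** We may take all $\omega_i\in[0,\pi)$. Let $\psi$ attain $\sigma(e_2-e_1)$. At $\Sigma$, define
$$g_{ij}(\Sigma)=\frac{\partial E(\psi-D_{12})}{\partial\theta_{ij}},\qquad\psi_\Sigma=\psi-\sum_{i<j}g_{ij}(\Sigma)D_{ij}.$$
Then $\nabla E\psi_\Sigma=\nabla\theta_{12}$ in the unrestricted model, and so $V_2(\Sigma)\le(1-\rho_{12}^2)\operatorname{Var}_\Sigma\psi_\Sigma$.

By (2), the $g_{ij}(\Sigma)$ are bounded. Pass to a sequence that attains the limsup and along which they converge, to $g_{ij}=g_{ji}$ say. Cell probabilities are continuous in $\Sigma$, so it suffices to prove that $\sum_{i<j}g_{ij}D_{ij}=0$ almost surely under $\Sigma_0$.

Realize the vectors as the columns of $\Sigma^{1/2}$, which converge to a copy of the planar database. Move $u_i$ with a velocity that converges to its planar unit tangent. The rate of change of $\theta_{ij}$ then tends to $\eta_{ij}=\operatorname{sgn}(\omega_i-\omega_j)$. By the chain rule and the continuity of (3),
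$$\sum_{j\ne i}\eta_{ij}g_{ij}=\frac{\partial}{\partial\omega_i}E(\psi-D_{12})=0.$$
Under $\Sigma_0$, let $H_i=\pi$ if the zero in $[0,\pi)$ of $\omega\mapsto\langle(\cos\omega,\sin\omega),r\rangle$ is smaller than $\omega_i$, and let $H_i=0$ otherwise. Then $D_{ij}=\eta_{ij}(H_i-H_j)$ almost surely. Therefore
$$\sum_{i<j}g_{ij}D_{ij}=\sum_iH_i\sum_{j\ne i}\eta_{ij}g_{ij}=0.\qquad\square$$

We can now describe what the second bit provides. In the plane, the projection at angle $\omega$ equals $|r|\sin(\gamma-\omega)$, where $\gamma$ is uniform modulo $2\pi$. When $|r|>w$, put
$$h=\arcsin(w/|r|),\qquad\alpha=\gamma-h,\qquad\beta=\gamma+h.$$
The projection crosses the levels $w,0,-w$ downward at $\alpha,\gamma,\beta$ respectively, and
$$\alpha+\beta-2\gamma=0.\tag{7}$$
The codes show between which data points each crossing occurs. Each such projection therefore yields an almost exact linear equation in the unknown angles.

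Let $p(\alpha,\beta)$ be the density of $(\alpha,\beta)$ on the event $|r|>w$. It depends only on $h$, and it is smooth and positive for $0<h<\pi/2$.

### 4.2 Dense Data

**Theorem 2.** *Suppose that consecutive angles of a planar database, taken modulo $\pi$, are at most $\delta$ apart. Then every nonsingular $\Sigma$ sufficiently close to its Gram matrix satisfies $V_2(\Sigma)\le C(1-\rho^2)\delta$.*

For independent uniform angles, $\delta=O(\log n/n)$ with high probability.

**Proof:** By Lemma 1, it suffices to show that $\sigma(e_2-e_1)^2\le C\delta$. By (6), we may assume $\delta\le\pi/12$.

Give the angles velocities $b(\omega_i)$, and extend $b$ to a $\pi$-periodic function that is linear between points of the grid $\{\omega_i\}+\pi\mathbb Z$. A common rotation changes nothing, so take $\int_0^\pi b=0$. Write $\|\cdot\|$ for the norm of $L^2[0,\pi]$, and $I(b)$ for the Fisher information in this direction. Cells of probability zero have zero derivative and can be ignored.

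The signs locate $\gamma$ modulo $\pi$ in a gap of the grid, which gives $I(b)\ge\|b'\|^2/\pi$. We claim that also
$$\|b\|\le C\delta\sqrt{I(b)}.\tag{8}$$
Given the claim, $\max b^2\le2\|b\|\|b'\|\le C\delta I(b)$. This finishes the proof, since $\sigma(e_2-e_1)^2=\max_b(b(\theta)-b(0))^2/I(b)$, as in (4).

To prove (8), we may assume $\|b\|\ge C_1\delta\|b'\|$ for a large constant $C_1$, since otherwise the bound from the signs suffices. Fix a nonzero smooth function $\chi\ge0$ supported in $[\pi/6,\pi/3]$. On the event $|r|>w$, define
$$\Delta(\gamma,h)=b(\gamma-h)+b(\gamma+h)-2b(\gamma),\qquad W=\chi(h)\Delta,$$
and set both to zero elsewhere. Passing from $b$ to $\Delta$ multiplies the Fourier mode of frequency $2j$ by $2(\cos2jh-1)$. The numbers $E[\chi(h)(1-\cos2jh)^2]$ are positive for $j\ne0$, and they have a positive limit as $|j|\to\infty$. Hence
$$E[W\Delta]\ge c\|b\|^2.\tag{9}$$

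Let $\hat\omega$ be the last grid point at or before $\omega$. Define
$$\widehat W=W\Big(\frac{\hat\alpha+\hat\beta}2,\frac{\hat\beta-\hat\alpha}2\Big),\qquad\psi=\widehat W\cdot(\hat\alpha+\hat\beta-2\hat\gamma).$$
This is a statistic. It vanishes when all $|x_i|\le w$, and otherwise the codes identify the three grid points. By (7), $|\psi|\le2\delta|\widehat W|$.

Move the grid by $F_t=\mathrm{id}+tb$, keeping $\psi$ fixed as a function of the codes. A change of variables gives
$$E_t\psi=\iint\widehat W\,(\hat\alpha+\hat\beta-2\hat\gamma_t)\,p(F_t\alpha,F_t\beta)\,F_t'(\alpha)F_t'(\beta)\,d\alpha\,d\beta,$$
where $\gamma_t=F_t^{-1}\big((F_t\alpha+F_t\beta)/2\big)=\gamma+t\Delta/2+O(t^2)$. The derivative at $t=0$ has two parts.

* The density and Jacobian contribute at most $C\delta\|b'\|(E\widehat W^2)^{1/2}$ in absolute value. Here we use $\|b\|\le\|b'\|$.
* When $\gamma_t$ crosses a grid point, $\hat\gamma_t$ jumps by the length of the preceding gap. Since $\gamma$ is uniform, these jumps contribute exactly $-E[(\widehat W\Delta)(\gamma^+,h)]$, where $\gamma^+$ is the first grid point after $\gamma$.

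Shifting the argument of $b$ by at most $\delta$ changes $b(\omega)$ by at most $\int_{\omega-\delta}^{\omega+\delta}|b'|$. This function of $\omega$ has norm at most $2\delta\|b'\|$. Also $\chi$ is Lipschitz. Consequently, $\widehat W(\gamma,h)$ and $\widehat W(\gamma^+,h)$ are within $C\delta\|b'\|$ of $W$ in $L^2$, and $\Delta(\gamma^+,h)$ is equally close to $\Delta$.

For large $C_1$, (9) now gives $|\partial_bE\psi|\ge c\|b\|^2$, while $\operatorname{Var}\psi\le C\delta^2\|b\|^2$. The inequality $(\partial_bE\psi)^2\le I(b)\operatorname{Var}\psi$ proves (8). $\square$

### 4.3 The Choice of the Database

A larger gain comes from concentrating the data near a few instances of (7). In the next lemma, $m$ is fixed and $\delta\to0$. An *anchor* is a data point whose angle is within $\delta$ of a fixed nominal angle $\mu$, modulo $\pi$. We write $e[\mu]$ for its coordinate vector.

**Lemma 2.** *Suppose three anchors have nominal angles with $\gamma_0-\alpha_0=\beta_0-\gamma_0\in[\pi/12,5\pi/12]$. One can add $4m+3$ points to the planar database so that*
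$$\limsup_{\delta\to0}\sigma\big(e[\alpha_0]+e[\beta_0]-2e[\gamma_0]\big)\le C/m.$$

**Proof:** Choose $A,B,G$ within $\delta/8$ of $\alpha_0,\beta_0,\gamma_0$. Add three clusters of points, at the angles
$$A+j\delta,\quad B+j\delta\quad(0\le j\le m),\qquad G+j\delta/2\quad(0\le j\le2m).$$
A generic choice keeps all angles distinct modulo $\pi$. Put
$$\xi=\frac{\alpha-A}\delta,\qquad\zeta=\frac{\beta-B}\delta,\qquad s=\frac{A+B-2G}\delta\in\Big[-\frac12,\frac12\Big].$$
By (7), $2(\gamma-G)/\delta=\xi+\zeta+s$.

For small $\delta$, the codes at the ends of the first two clusters determine whether the event $\mathcal E=\{0<\xi,\zeta<m\}$ occurs. On $\mathcal E$, count the projections above $w$ in the first cluster, above $-w$ in the second, and above $0$ in the third. These counts determine the statistic
$$T=\mathbf 1_{\mathcal E}\big(\lfloor\xi+\zeta+s\rfloor-\lfloor\xi\rfloor-\lfloor\zeta\rfloor\big),\qquad|T|\le2.$$
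Let $p_0=p(\alpha_0,\beta_0)\ge c$ and $\psi=T/(m^2\delta p_0)$. Since $\Pr(\mathcal E)=m^2\delta^2(p_0+o(1))$,
$$E\psi^2\le\frac{4+o(1)}{m^2p_0}.\tag{10}$$

Next we compute the gradient $\Lambda=\nabla_\omega E\psi$, starting from
$$ET=\delta^2\int_0^m\!\!\int_0^m\big(\lfloor\xi+\zeta+s\rfloor-\lfloor\xi\rfloor-\lfloor\zeta\rfloor\big)\,p(A+\delta\xi,B+\delta\zeta)\,d\zeta\,d\xi.$$
For almost every $\xi$, exactly $m$ values of $\zeta\in(0,m)$ make $\xi+\zeta+s$ an integer. The derivative in $s$ is therefore $m^2\delta^2(p_0+o(1))$. The derivatives through the arguments of $p$ are $O(m^2\delta^2)$. It follows that the derivatives of $E\psi$ in $(A,B,G)$ equal $(1,1,-2)+o(1)$. These are the sums of $\Lambda$ over the three clusters.

Each individual $\Lambda_i$ stays bounded as $\delta\to0$. This follows from (3), because the jumps of $T$ are bounded and occur only in the closure of $\mathcal E$, which has diameter $O(m\delta)$ in the plane of $r$. Also $\sum_i\Lambda_i=0$, by rotation invariance.

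By (6), moving each $\Lambda_i$ to the anchor of its cluster changes $\sigma$ by $O(\sqrt\delta)$. The resulting vector differs from $e[\alpha_0]+e[\beta_0]-2e[\gamma_0]$ by a zero-sum vector of size $o(1)$, whose cost is $o(1)$ by (6) again. The lemma follows from (10). $\square$

To reach an arbitrary angle $\theta$, we use repeated doubling, as in phase estimation [16]. Errors made late in the chain matter little, so the clusters can shrink geometrically.

**Theorem 3.** *For all $n\ge2$ and $|\rho|<1$, we have $V^*_{2,n}(\rho)\le C(1-\rho^2)/n^2$.*

**Proof:** For $n<42$, use $D_{12}$. Otherwise let $m=\lfloor n/42\rfloor$ and $J=\lceil\log_2m\rceil$. All bounds below hold for sufficiently small $\delta$.

Take reference anchors at $0,\pi/3,2\pi/3$, the first being $u_1$. Apply Lemma 2 to the progressions $(0,\pi/3,2\pi/3)$ and $(\pi/3,2\pi/3,\pi)$. It controls the vectors $(1,-2,1)$ and $(1,1,-2)$, which span the zero-sum vectors on these three anchors. Hence
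$$\sigma(e[\lambda]-e_1)\le C/m\qquad\text{for all }\lambda\in(\pi/3)\mathbb Z.$$

Let $\mu_0=\theta$, with anchor $u_2$. For $0\le j<J$, choose $\lambda_j\in(\pi/3)\mathbb Z$ with $\mu_j-\lambda_j\in[\pi/12,5\pi/12]$, and add a new anchor at $\mu_{j+1}=2\mu_j-\lambda_j$. Anchors other than $u_1,u_2$ are perturbed by less than $\delta$ to avoid coincidences. Lemma 2, with $m_j=\lceil m(3/4)^j\rceil$ in place of $m$, gives
$$\sigma(L_j)\le C/m_j,\qquad L_j=e[\lambda_j]+e[\mu_{j+1}]-2e[\mu_j].$$
By telescoping,
$$e_2-e_1=\sum_{j<J}2^{-j-1}\big(e[\lambda_j]-e_1-L_j\big)+2^{-J}\big(e[\mu_J]-e_1\big).$$
Using (6) for the last term, we obtain
$$\sigma(e_2-e_1)\le\frac Cm\sum_{j\ge0}\big(2^{-j}+(2/3)^j\big)+C2^{-J}\le\frac Cn.$$

The number of points used is at most $(J+4)+(8m+6)+(16m+7J)\le42m$. Add arbitrary points to reach $n$. Finally, perturb $u_3,\dots,u_n$ slightly out of the plane to make $\Sigma$ nonsingular, and apply Lemma 1. $\square$

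The database need not be close to planar for the gain to be large.

**Corollary 1.** *For every $|\rho|<1$ and $\varepsilon>0$, there is $\eta>0$ such that the following holds in every dimension. If each point of the great circle through $u_1,u_2$ is within $\eta$ of some $\pm u_i$, then $V_2(\Sigma)\le\varepsilon$.*

**Proof:** By Lemma 1 and the construction above, some planar database has a neighborhood on which $V_2\le\varepsilon$. For small $\eta$, the given database contains, up to signs, a subset in that neighborhood that includes $u_1$ and $u_2$. The remaining vectors cannot increase $V_2$. $\square$

This covers, for example, large samples from a positive density on the unit sphere of a fixed subspace containing $u_1,u_2$, perturbed by sufficiently small noise.

## 5. The Optimal Rate

Without quantization, three vectors already give an unbounded gain. If they are coplanar and pairwise nonparallel, then $x_1x_2=\sum_ia_ix_i^2$ identically, for suitable $a_i$. The function $x_1x_2-\sum_ia_i(x_i^2-1)$ is unbiased for $\rho$ under every $\Sigma$, and its variance tends to zero near that configuration.

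With 2 bits, nearly singular databases produce many thin cells, whose probabilities can change very rapidly in relative terms. We must bound their total contribution uniformly in $\Sigma$.

### 5.1 Counting Ridges

For $0\le t\le w/4$, let $K_t$ be the box obtained from the cell $K$ by replacing every $\tau_f$ with $\tau_f-t$. We control its ridges by counting the extreme points of random planar sections, a standard device in integral geometry [17].

**Lemma 3.** *There are numbers $N_K\ge P_K$ with $\sum_KN_K\le C$ such that, for every cell $K$ and all $0<t\le w/4$,*
$$\sum_{f<g}(1-\rho_{fg})\big(|\nu_f+\nu_g|+|\tau_f+\tau_g-2t|\big)R_{fg}(K_t)\le Cn^2N_K.$$

**Proof:** Let $\ell=1/n$, and let $z,a,b$ be independent $N(0,(1+2\ell)\Sigma)$ vectors. Consider the random patch
$$X(s)=z+s_1a+s_2(b+z),\qquad s\in[0,\ell]^2.$$
Note that $X(s)=y$ exactly when
$$z=\frac{y-s_1a-s_2b}{1+s_2}.\tag{11}$$
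Let $N_K$ be $P_K$ plus the probability that the patch meets the interior of $K$.

*Step 1: the patch meets few cells.* The equations $X_i(s)=\tau$ define $3n$ lines. The number of cells met is at most one, plus the number of lines meeting the square, plus the number of pairs of lines crossing in it.

By (11), a line meets the square only if $|z_i-\tau|\le\ell(|a_i|+|b_i|+w)$. This has probability at most $C\ell$.

Lines with the same index are parallel. For indices $i\ne j$, restrict $z,a,b$ to these two coordinates, and apply a common linear map that makes them standard normal in $\mathbb R^2$. A crossing means that $z$ lies in the image of the square under (11), for a fixed $y\in\mathbb R^2$. The Jacobian of that map is at most $|a|(|b|+|z|)$, and $(1+|z|)e^{-|z|^2/2}$ is bounded. So a crossing has probability at most $C\ell^2$, whatever $\rho_{ij}$ is. Therefore
$$\sum_KN_K\le2+Cn\ell+Cn^2\ell^2\le C.$$

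*Step 2: each section has at most two extreme ridge points.* Let $Y$ count the points $s$ of the square for which $X(s)$ lies in the relative interior of some ridge $fg$ of $K_t$, with
$$a_fa_g<0\qquad\text{and}\qquad a_f(b+z)_g-a_g(b+z)_f\ne0.$$
Add the two constraints active at such a point, with the positive weights $|a_g|$ and $|a_f|$. This eliminates $s_1$ and leaves a nonzero coefficient of $s_2$. Equality in the sum forces equality in both constraints. The point is therefore the unique maximizer or the unique minimizer of $s_2$ on the polygon $\{s\in\mathbb R^2:X(s)\in K_t\}$. Hence $Y\le2$. Since $K_t$ lies in the interior of $K$, we get $EY\le2N_K$.

*Step 3: a lower bound for $EY$.* Fix $a,b$. Regard (11) as a map from pairs $(s,y)$, with $y$ on the ridge $fg$, to $z\in\mathbb R^n$. Using $b+z=(b+y-s_1a)/(1+s_2)$, its Jacobian is
$$(1+s_2)^{-n-1}\,\big|a_f(b_g+y_g)-a_g(b_f+y_f)\big|,$$
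where $y_f=\tau_f-t$ and $y_g=\tau_g-t$. The first factor is at least $e^{-2}$.

Write $|y|_*^2=y^T\Sigma^{-1}y$. By Cauchy–Schwarz, $|z|_*^2\le(1+2\ell)(|y|_*^2+\ell|a|_*^2+\ell|b|_*^2)$. Since $\ell\le1/2$,
$$|z|_*^2+|a|_*^2+|b|_*^2\le(1+2\ell)\big(|y|_*^2+|a|_*^2+|b|_*^2\big).$$
The joint density of $(z,a,b)$ is thus at least $(1+2\ell)^{-3n/2}\ge e^{-3}$ times the product of the $N(0,\Sigma)$ densities at $y,a,b$. The area formula gives
$$EY\ge e^{-5}\ell^2\sum_{f<g}R_{fg}(K_t)\,E'\Big[\big||a_f|(b_g+y_g)+|a_g|(b_f+y_f)\big|\,\mathbf 1\{a_fa_g<0\}\Big],$$
where, under $E'$, the vectors $a,b$ are independent $N(0,\Sigma)$.

We have
$$E'\big[|a_f|\mathbf 1\{a_fa_g<0\}\big]=\tfrac12E'\big[|a_f|-a_f\operatorname{sgn}a_g\big]=\frac{1-\rho_{fg}}{\sqrt{2\pi}},$$
and the same holds with $f$ and $g$ exchanged. By Jensen's inequality in $a$, the expectation in the sum is at least
$$\frac{1-\rho_{fg}}{\sqrt{2\pi}}\,E'|b_f+b_g+y_f+y_g|\ \ge\ \frac{1-\rho_{fg}}{\sqrt{2\pi}}\max\Big\{|y_f+y_g|,\ \sqrt{2/\pi}\,|\nu_f+\nu_g|\Big\}.$$
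Comparing with Step 2 completes the proof. $\square$

### 5.2 A Bound for Every Database

**Theorem 4.** *Every database of $n\ge2$ vectors satisfies $V_2(\Sigma)\ge c(1-\rho^2)^2/n^2$. Together with Theorem 3,*
$$c\,\frac{(1-\rho^2)^2}{n^2}\le V^*_{2,n}(\rho)\le C\,\frac{1-\rho^2}{n^2}.$$

**Proof:** By (4) and (5), it suffices to show that $I(B^*)\le Cn^2$.

Coding $N(0,\Sigma(t))$ is the same as coding $N(0,\Gamma(t))$ with the thresholds of coordinate $i$ multiplied by $\sqrt{1+tq_i}$. Writing $q_f=\nu_f^TM\nu_f$, we get
$$\partial_{B^*}P_K=A_K+\sum_f\kappa_fS_f(K),\qquad\kappa_f=\tau_fq_f/2.$$
Here $A_K$ is the derivative under $\Gamma(t)$ with the thresholds fixed. Processing $r$ cannot increase its Fisher information, so $\sum_KA_K^2/P_K\le1$.

Fix $K$, and let $t$ now denote the shrinking parameter of Section 5.1. Put
$$G_K(t)=\sum_f\kappa_fS_f(K_t),\qquad S(t)=\sum_fS_f(K_t)=-\frac d{dt}P_{K_t}.$$
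Then $|G_K(t)|\le CS(t)$ and $\int_0^{w/4}S\le P_K$. By (1),
$$G_K'(t)=\sum_f\kappa_f(\tau_f-t)S_f(K_t)-\sum_{f<g}(\kappa_f+\kappa_g)(1-\rho_{fg})R_{fg}(K_t).$$

The speeds of nearly opposite faces of a thin cell almost cancel. To see this, note that
$$|q_f-q_g|=|(\nu_f+\nu_g)^TM(\nu_f-\nu_g)|\le2|\nu_f+\nu_g|.$$
Also $\tau_f+\tau_g\in w\mathbb Z$ and $t\le w/4$, so $|\tau_f+\tau_g|\le2|\tau_f+\tau_g-2t|$. Hence
$$|\kappa_f+\kappa_g|\le|\tau_f+\tau_g-2t|+w|\nu_f+\nu_g|.$$

Lemma 3 now gives $|G_K'(t)|\le CS(t)+Cn^2N_K$. Integrating,
$$|G_K(0)|\le CS(t)+CP_K+Ctn^2N_K\qquad(0<t\le w/4).$$
Average this over $0<t\le t_0$, where $t_0=\frac w{4n}\sqrt{P_K/N_K}$. We obtain
$$|G_K(0)|\le CP_K/t_0+Ct_0n^2N_K\le Cn\sqrt{P_KN_K}.$$
Finally,
$$I(B^*)\le2\sum_K\frac{A_K^2+G_K(0)^2}{P_K}\le2+Cn^2\sum_KN_K\le Cn^2.\qquad\square$$

### 5.3 More Bits

Consider any fixed finite set of thresholds that contains $0$ and $\pm w$. Theorem 3 still applies, because the extra thresholds can be ignored. The proofs of Lemma 3 and Theorem 4 also apply, with $w/4$ replaced by a quarter of the smallest nonzero $|\tau\pm\tau'|$, and with constants depending on the thresholds. The optimal variance is therefore still of order $n^{-2}$.

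## 6. Conclusion

The codes of other data points can carry far more information about a similarity than the codes of the pair itself. With 1 bit, the supremum of the gain is exactly $\theta(\pi-\theta)/\sin^2\theta$, which equals $\pi^2/4$ at zero correlation. With 2 bits, the largest gain grows as $n^2$. In particular, the bound of about $1.92$ on the value of the second bit at $\rho=0$ holds only for pairwise estimation.

These results concern large $k$ for a fixed database, and the constants have not been optimized. The databases attaining the $n^2$ gain are specially designed, and their estimator relies on rare events, so it may need a very large $k$. Theorem 2 and Corollary 1 show that an unbounded gain requires no such design. We have not measured how much of it is available for re-ranking real data with a few hundred projections.
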